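# Sharp Comparison of Kernel Adversarial Estimators under Source Conditions and Closedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Functions defined by conditional moment restrictions are often estimated by one of three kernel adversarial methods: stabilized estimation with an $\mathcal L^2$ penalty (LRAS), stabilized estimation with an RKHS penalty (KRAS), and kernel maximal moment restriction (KMMR). Each is analyzed under its own source condition, and Olivas-Martinez and Rotnitzky (2025) left open how the exponents correspond. We show that, under their realizability and closedness assumptions, the only constraints on the three exponents are
$$\beta_M\ge\min\{\beta_K/2,1\},\qquad \beta_K\ge\min\{\beta_M,1\}.$$
We then consider norm-constrained estimators with reflected Gaussian kernels on $[0,1]$ and standard critic regularization. Every admissible triple in $(0,2]^3$ is realized by a fixed law at which method $S$, with its penalty chosen in hindsight, has root mean squared error (RMSE) $n^{-\beta_S/(2+2\beta_S)+o_p(1)}$. Hence all six rankings of the methods occur. Under closedness and the KRAS source condition with $\beta\le2$, we show that KMMR attains RMSE $n^{-\beta/(4+2\beta)}$ and weak error $n^{-(1+\beta)/(4+2\beta)}$, and the same examples show that both exponents are sharp. Finally, in the same kernel setting, no estimator beats $n^{-1/4}$ uniformly over both the KRAS and KMMR source classes, and none is uniformly consistent over both the LRAS and KRAS classes.

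## 1 Introduction

Instrumental variable regression, proximal causal inference and shadow-variable analyses of missing data all require an estimate of a function known only through a conditional moment restriction. The restriction is usually an ill-posed integral equation. An estimated solution is judged by its RMSE and by its weak error, which is the size of the conditional moment that it leaves unmatched. Both quantities enter the remainder of debiased estimators of the target parameter.

Adversarial methods fit a candidate solution against a critic that looks for violated moments. Olivas-Martinez and Rotnitzky (2025), henceforth OR, compare three versions in which both players use reproducing kernel Hilbert spaces (RKHSs). These are LRAS (Bennett et al., 2023), KRAS (Dikkala et al., 2020; Ghassami et al., 2022) and KMMR (Muandet et al., 2020; Mastouri et al., 2021). Each has a known rate under a source condition. The rates cannot be compared directly, because the three conditions refer to different operators.

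OR order the methods qualitatively. KRAS adds a smoothing operator to the LRAS problem, and KMMR adds another, so each step should demand more smoothness of the solution. They conjecture that the slower rates of KRAS relative to LRAS belong to the method and not to its analysis. They also record three open questions: how the KRAS and KMMR exponents correspond, whether the weak error of KMMR is smaller than its RMSE, and whether a localized analysis would improve the RMSE bound for KMMR.

This paper makes the comparison exact. Under the realizability and closedness assumptions of OR, we determine all attainable triples of source exponents. The LRAS exponent is unrelated to the other two. Passing from KRAS to KMMR can halve the exponent, and in neither direction is an exponent above one guaranteed to survive. For reflected Gaussian kernels and norm-constrained estimators, we turn these statements into matching upper and lower bounds on the errors at fixed laws. The lower bounds hold for every data-dependent choice of the penalty on the solution. We also prove lower bounds for arbitrary estimators when the analyst does not know which source condition holds.

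Section 2 defines the estimators and their source conditions. Section 3 gives the correspondence between the exponents, and Section 4 gives the error rates. Section 5 treats arbitrary estimators. Section 6 relates the results to earlier work, and Section 7 lists what remains open. All proofs are in the appendices.

## 2 Three Estimators and Their Source Conditions

We observe $n$ independent copies of a vector $O$ that contains $(Y,W,Z)$, and write $\mathbb E_n$ for the empirical mean. The equation of interest is
$$\mathcal Th:=\mathbb E\{r(O)h(W)\mid Z\}=\mathbb E(Y\mid Z),\tag{1}$$
where $r$ is known. This is the equation of OR with $m(O;g)=Yg(Z)$ and no structural zeros. The vectors $W$ and $Z$ may overlap. Let $\mathcal H$ and $\mathcal G$ be RKHSs of functions of $W$ and $Z$, respectively. The kernel integral operator $T_{\mathcal G}:\mathcal L^2(P_Z)\to\mathcal G$ satisfies $\langle T_{\mathcal G}f,g\rangle_{\mathcal G}=\langle f,g\rangle_2$.

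**Assumption 1.** The variables $r(O)$ and $Y$ are bounded. The supports of $W$ and $Z$ are compact, and the kernels are continuous on them. Equation (1) has a solution in $\mathcal H$.

**Assumption 2 (Closedness).** For some $D<\infty$ and all $h\in\mathcal H$, we have $\mathcal Th\in\mathcal G$ and $\|\mathcal Th\|_{\mathcal G}\le D\|h\|_{\mathcal H}$.

By linearity, Assumption 2 is equivalent to Assumption 5 of OR. We write $h_0$ for the solution of least $\mathcal H$-norm.

### 2.1 The Estimators

The index $S\in\{L,K,M\}$ stands for LRAS, KRAS and KMMR. Define the losses
$$Q_L(h)=Q_K(h)=\max_g\big[\mathbb E_n\{2(Y-rh)g-g^2\}-\lambda_{\mathcal G}\|g\|_{\mathcal G}^2\big],$$
$$Q_M(h)=\max_{g\in\mathcal G}\big[2\mathbb E_n\{(Y-rh)g\}-\|g\|_{\mathcal G}^2\big]=\max_{\|g\|_{\mathcal G}\le1}\big[\mathbb E_n\{(Y-rh)g\}\big]^2 .$$
The first loss may use either of two critics. The *ridge critic* of OR has $g\in\mathcal G$ and $\lambda_{\mathcal G}>0$. The *ball critic* of Bennett et al. (2023) has $\|g\|_{\mathcal G}\le B'$ and $\lambda_{\mathcal G}=0$. The stabilization constant $c$ of OR only rescales the penalties.

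Let $\hat h_{S,\lambda}$ be any minimizer over $\{\|h\|_{\mathcal H}\le B\}$ of
$$Q_L(h)+\lambda\,\mathbb E_nh^2\quad(S=L),\qquad Q_S(h)+\lambda\|h\|_{\mathcal H}^2\quad(S=K,M).$$
Its RMSE is $\|\hat h_{S,\lambda}-h_0\|_2$, and its weak error is $\|\mathcal T(\hat h_{S,\lambda}-h_0)\|_2$.

### 2.2 The Source Conditions

The three methods regularize the operators
$$A_L=\mathcal T:\mathcal L^2(P_W)\to\mathcal L^2(P_Z),\qquad A_K=\mathcal T:\mathcal H\to\mathcal L^2(P_Z),\qquad A_M=T_{\mathcal G}\mathcal T:\mathcal H\to\mathcal G .$$
Let $\langle\cdot,\cdot\rangle_S$ be the inner product on the domain of $A_S$, and put $N_S=A_S^*A_S$. We say that *condition $(S,\beta)$* holds with radius $R$ if
$$h_0=N_S^{\beta/2}w\quad\text{for some $w$ with }\|w\|_S\le R.$$
The *source exponent* $\beta_S\in[0,\infty]$ is the supremum of the $\beta$ for which this holds with a finite radius.

OR state two source conditions for KRAS and two for KMMR. Within each pair the conditions are equivalent, because $T_{\mathcal H}^{1/2}$ is unitary from $\mathcal N(T_{\mathcal H})^\perp$ onto $\mathcal H$ and intertwines the two operators. They are our $(K,\beta)$ and $(M,\beta)$.

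The population regularized solution is $h_{S,\lambda}=N_S(N_S+\lambda)^{-1}h_0$, with $h_{S,0}=h_0$. As OR stress, the existing analysis of LRAS requires $h_{L,\lambda}$ to stay in a ball of $\mathcal H$. The laws in Theorem 1 meet this requirement.

### 2.3 The Kernels Used in the Examples

On $[0,1]$, let $\varphi_0=1$ and $\varphi_k(x)=\sqrt2\cos(\pi kx)$. Our examples use
$$K_{\mathcal H}(w,w')=\sum_{k\ge0}\eta_k\varphi_k(w)\varphi_k(w'),\qquad K_{\mathcal G}(z,z')=\sum_{k\ge0}\mu_k\varphi_k(z)\varphi_k(z').$$
A kernel is of *Gaussian type* if its coefficients are $\exp(-ak^2)$. This is the Gaussian kernel reflected at the endpoints. It is of *Sobolev type* if its coefficients are $(1+ak^2)^{-\nu}$ with $\nu>1/2$. The parameters $a>0$ and $\nu$ are fixed and may differ between the two kernels.

## 3 The Correspondence between Source Exponents

**Theorem 1.**

*(a) Under Assumptions 1 and 2, condition $(K,\beta)$ implies $(M,\min\{\beta/2,1\})$, and condition $(M,\beta)$ implies $(K,\min\{\beta,1\})$. The radii change by factors that depend only on $\beta$, $D$ and the bounds on $r$ and the kernels. In particular,*
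$$\beta_M\ge\min\{\beta_K/2,1\},\qquad \beta_K\ge\min\{\beta_M,1\}.\tag{2}$$

*(b) Let each kernel be of Gaussian or Sobolev type, and let $(\beta_L,\beta_K,\beta_M)\in[0,\infty]^3$ satisfy (2). There is a law with $r=1$ such that:*

1. *$W$ and $Z$ are uniform on $[0,1]$, and their joint density is continuous with values in $[1/2,3/2]$;*
2. *$\mathcal T$ is injective, and Assumptions 1 and 2 hold with $D=1$;*
3. *$\|h_{S,\lambda}\|_{\mathcal H}\le1$ for every $S$ and every $\lambda\ge0$;*
4. *for every $S$ and every finite $\beta\ge0$, condition $(S,\beta)$ holds if and only if $\beta\le\beta_S$.*

We call a triple *admissible* if it satisfies (2). The possible values of $\beta_M$ are as follows, and $\beta_L$ is arbitrary in every case.

| KRAS exponent | Attainable KMMR exponents |
|---|---|
| $\beta_K<1$ | $[\beta_K/2,\ \beta_K]$ |
| $1\le\beta_K\le2$ | $[\beta_K/2,\ \infty]$ |
| $\beta_K>2$ | $[1,\ \infty]$ |

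Thus, at a common $\beta$, the KMMR condition implies the KRAS condition exactly when $\beta\le1$. The KRAS condition implies no LRAS condition with a positive exponent, even when the solution is unique.

The example is a sum of three-dimensional blocks, each with two strongly instrumented directions and one weak direction. Three effects produce (2). First, if the weak direction is instrumented at a high frequency, $T_{\mathcal G}$ can square its singular value, and closedness permits no greater loss. This gives the factor $1/2$. Second, $T_{\mathcal G}$ tilts the weak singular vector by an angle comparable to its singular value. This gives the cap at one. Third, the $\mathcal L^2$ and RKHS inner products disagree about which functions are orthogonal to the weak direction. This frees $\beta_L$.

## 4 Sharp Bounds on the Errors of the Estimators

We begin with a weak-error bound for KMMR that holds for any kernels allowed by Assumption 1.

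**Theorem 2.** *Suppose that Assumption 1 and condition $(M,\gamma)$ hold, with $0<\gamma\le2$. Take $B=\infty$ and $\lambda=n^{-1/(1+\gamma)}$. Then $\|\hat h_{M,\lambda}-h_0\|_{\mathcal H}=O_p(n^{-\gamma/(2+2\gamma)})$. If also $\gamma\le3/2$ and Assumption 2 holds, then*
$$\|\mathcal T(\hat h_{M,\lambda}-h_0)\|_2=O_p\big(n^{-(1+2\gamma)/(4+4\gamma)}\big).$$
*The bounds are uniform over laws with common values of $R$, $D$ and the bounds on $r$, $Y$ and the kernels.*

The first rate is that of Park et al. (2024). We include it because we need its uniform version.

For the lower bounds we use Gaussian kernels, for which the critical radius in the bounds of OR is $\delta_n=n^{-1/2+o(1)}$.

**Assumption 3.** Both kernels are of Gaussian type, and $2\le B<\infty$. LRAS and KRAS use either a ridge critic with deterministic $\lambda_{\mathcal G}=n^{-1+o(1)}$ or a ball critic with fixed $B'\ge3B$.

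The ridge case includes the choice $\lambda_{\mathcal G}\asymp\delta_n^2$ prescribed by OR. For an admissible triple, put
$$\theta_L=\theta_K=1,\qquad \theta_M=\theta:=\frac{\min\{\beta_K,2\}}{\min\{\beta_M,1\}},\tag{3}$$
with $0/0=1$. By (2), $1\le\theta\le2$.

**Theorem 3.** *Let Assumption 3 hold, and let the data follow the law constructed in Theorem 1(b). Fix $S$ with $\beta_S>0$, and put $\bar\beta=\min\{\beta_S,2\}$.*

*(a) With $\lambda=n^{-1/(1+\bar\beta)}$, the RMSE of $\hat h_{S,\lambda}$ is at most $n^{-\bar\beta/(2+2\bar\beta)+o_p(1)}$. For $S\in\{L,K\}$ and $\lambda=1/n$, the weak error is at most $n^{-1/2+o_p(1)}$.*

*(b) If $\beta_S<\infty$, then*
$$\inf_{\lambda\ge0}\|\hat h_{S,\lambda}-h_0\|_2\ge n^{-\frac{\beta_S}{2+2\beta_S}+o_p(1)},\qquad \inf_{\lambda\ge0}\|\mathcal T(\hat h_{S,\lambda}-h_0)\|_2\ge n^{-\frac{\beta_S+1/\theta_S}{2+2\beta_S}+o_p(1)}.$$

The law does not change with $n$, and the bounds hold along the whole sequence of sample sizes. The infima are taken after the data are seen, over all penalties and all minimizers. They therefore cover every rule for selecting $\lambda$.

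OR define KMMR without a norm constraint. That estimator satisfies $\|\hat h\|_{\mathcal H}^2\le\|h_0\|_{\mathcal H}^2+Q_M(h_0)/\lambda$, and $Q_M(h_0)=O_p(1/n)$. Part (b) thus applies to it over all $\lambda\ge\ell_n/n$, for any sequence $\ell_n\to\infty$.

**Corollary 1.** *Under Assumption 3, for every admissible triple in $(0,2]^3$ there is a law satisfying Assumptions 1 and 2 at which*
$$\inf_{\lambda\ge0}\|\hat h_{S,\lambda}-h_0\|_2=n^{-\beta_S/(2+2\beta_S)+o_p(1)}\qquad\text{for }S=L,K,M.$$
*Every triple in $[1,2]^3$ is admissible, so all six strict rankings of the methods occur.*

For $0<\varepsilon\le1$, the triple $(2,\varepsilon,\varepsilon)$ gives LRAS the exponent $1/3$ and KRAS the exponent $\varepsilon/(2+2\varepsilon)$. The latter is the exponent in Corollary 2 of OR. So the slowness of KRAS can be intrinsic, as they conjecture. However, the triple $(\varepsilon,2,2)$ exchanges the two rates, although the solution is unique and the LRAS regularization path stays in the unit ball of $\mathcal H$.

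Corollary 1 also answers the question about localization. The KMMR exponent of Park et al. (2024) is exact at laws where both kernels have Gaussian eigenvalue decay. Fast eigenvalue decay therefore cannot improve it.

**Corollary 2.** *Suppose that Assumptions 1 and 2 and condition $(K,\beta)$ hold with $\beta>0$, and put $\bar\beta=\min\{\beta,2\}$. With $\lambda=n^{-2/(2+\bar\beta)}$ and $B>\|h_0\|_{\mathcal H}$,*
$$\|\hat h_{M,\lambda}-h_0\|_2=O_p\big(n^{-\bar\beta/(4+2\bar\beta)}\big),\qquad \|\mathcal T(\hat h_{M,\lambda}-h_0)\|_2=O_p\big(n^{-(1+\bar\beta)/(4+2\bar\beta)}\big).$$
*Under Assumption 3, there is such a law at which no choice of $\lambda$ improves either exponent. At that law, suitable penalties give KRAS an RMSE of at most $n^{-\bar\beta/(2+2\bar\beta)+o_p(1)}$ and a weak error of at most $n^{-1/2+o_p(1)}$.*

This is the worst-case cost of omitting the stabilizer. However large the KRAS exponent is, KMMR can be held to RMSE $n^{-1/4}$ and weak error $n^{-3/8}$.

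**Remark 1.** Closedness is needed for the weak-error gain in Theorem 2. Under Assumption 3, for any $\gamma\in(0,2]$ and $\theta>2$, there is a law that satisfies Assumption 1 and condition $(M,\gamma)$, but not Assumption 2, at which
$$\inf_{\lambda\ge0}\|\mathcal T(\hat h_{M,\lambda}-h_0)\|_2\ge n^{-(\gamma+1/\theta)/(2+2\gamma)+o_p(1)}.$$
As $\theta\to\infty$, this exponent tends to that of the RMSE. The KMMR source condition alone therefore supports no better exponent for the weak error.

## 5 Estimation When the Relevant Source Condition Is Unknown

Since no method dominates, one might try to choose among them using the data. Let $\mathcal P_S(\beta)$ be the set of laws with $r=1$ and $|Y|\le1$ that have properties 1 and 2 of Theorem 1(b), satisfy $\sup_{\lambda\ge0}\|h_{S,\lambda}\|_{\mathcal H}\le1$, and satisfy $(S,\beta)$ with radius one.

**Theorem 4.** *Let each kernel be of Gaussian or Sobolev type, and let $\beta>0$. There is $c>0$ such that the lower bounds below hold for all large $n$ and every estimator $\hat h$.*

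*(a) We have*
$$\sup_{P\in\mathcal P_K(\beta)\cup\mathcal P_M(\beta)}P\big(\|\hat h-h_0\|_2\ge cn^{-1/4}\big)\ge1/4 .$$
*For $\beta\ge2$, KMMR with $B=\infty$ and $\lambda=n^{-1/2}$ has RMSE $O_p(n^{-1/4})$ uniformly over this union.*

*(b) For $S\in\{K,M\}$,*
$$\sup_{P\in\mathcal P_L(\beta)\cup\mathcal P_S(\beta)}P\big(\|\hat h-h_0\|_2\ge c\big)\ge1/4 .$$

*(c) Under Assumption 3, for $\beta\ge2$ and each $S$, the estimator $\hat h_{S,\lambda}$ with $\lambda=n^{-1/3}$ has RMSE at most $n^{-1/3+o(1)}$, with probability tending to one uniformly over $\mathcal P_S(\beta)$.*

The lower bounds hold even when the law of $(W,Z)$ is known. The RMSE bound of OR stops improving at $\delta_n^{1/2}$, which is $n^{-1/4+o(1)}$ for a Gaussian critic. Part (c) shows that KRAS can pass this level. Part (a) shows that any method that passes it uniformly under the KRAS condition, iterated or not, fails to pass it uniformly under the KMMR condition.

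## 6 Contrast with Earlier Analyses

Converting source conditions by the Löwner–Heinz inequality is a standard device in regularization theory (Natterer, 1984; Engl et al., 1996). Theorem 1(a) applies it to an operator inequality that follows from closedness. The main content of Theorem 1 is that no further relation exists.

Minimax rates for instrumental variable regression are usually derived under link conditions, which tie $\mathcal T$ to a smoothness scale (Chen and Reiss, 2011). Meunier et al. (2024) and Baquet and Van Bever (2026) analyze two-stage kernel estimators in this way. OR impose no link condition, and the laws in Theorem 1 satisfy no two-sided one. Indeed, the vectors $v_2$ and $v_3$ of Appendix A have the same norm in every scale generated by the kernel, while $\|\mathcal Tv_3\|_2/\|\mathcal Tv_2\|_2\to0$.

For unstabilized estimators over RKHS balls, Kallus et al. (2021) obtain a weak error of order $n^{-1/4}$ under closedness, with no source condition. This is the limit of the rate in Theorem 2 as $\gamma\to0$. The upper bounds in Theorem 3(a) follow the familiar comparison with the population Tikhonov solution used by Bennett et al. (2023) and OR. Their role here is to match the lower bounds.

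Tan and Syrgkanis (2026) use the discrepancy principle to adapt to unknown smoothness within a given source scale. Theorem 4 concerns uncertainty about the scale itself. Its proof is a two-point argument with a weak instrument. Graham and Rotnitzky (2026) use submodels with a vanishing singular value for a different purpose, the study of local inference on functionals.

## 7 Discussion

Under closedness, the source conditions of the three methods are related by (2) and by nothing else. With Gaussian-type kernels, exponents in $(0,2]$ determine the actual rates in our examples. Three questions remain.

First, Theorem 3 treats one-step Tikhonov estimators with fixed Gaussian-type kernels, and it identifies rates only up to factors $n^{o(1)}$. We have not determined the exact rates at fixed laws for Sobolev critics, iterated estimators or data-dependent bandwidths.

Second, our lower bounds concern the nuisance function. Lower bounds on the two errors do not bound the remainder of a debiased estimator from below. They therefore do not decide the conjecture of OR that compares the KMMR and KRAS remainders.

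Third, Theorem 4 rules out uniform adaptation between scales. It leaves open which rates a single procedure can attain at each fixed law.

## Appendix A. Proofs of the Main Results

### Proof of Theorem 1(a)

Let $V:\mathcal H\to\mathcal G$ be the map $h\mapsto\mathcal Th$, so that $\|V\|\le D$. For $h,u\in\mathcal H$,
$$\langle N_Kh,u\rangle_{\mathcal H}=\langle\mathcal Th,\mathcal Tu\rangle_2=\langle A_Mh,Vu\rangle_{\mathcal G}.\tag{4}$$
Hence $\|N_Kh\|_{\mathcal H}\le D\|A_Mh\|_{\mathcal G}$. Also $\|A_Mh\|_{\mathcal G}^2\le k^2\|\mathcal Th\|_2^2$, where $k^2=\sup_zK_{\mathcal G}(z,z)$. Therefore
$$N_K^2\le D^2N_M,\qquad N_M\le k^2N_K.\tag{5}$$

If $0\le X\le X'$ are bounded operators and $0<a\le1$, then $X^a\le X'^a$ (Heinz, 1951). Consequently $X^{a/2}=X'^{a/2}C$ for some contraction $C$ (Douglas, 1966). Apply this to the first inequality in (5) with $a=\beta/2$, for $\beta\le2$. It gives $N_K^{\beta/2}=D^{\beta/2}N_M^{\beta/4}C$. Apply it to the second inequality with $a=\beta\le1$. It gives $N_M^{\beta/2}=k^\beta N_K^{\beta/2}C'$. Larger exponents reduce to the endpoints $2$ and $1$, because $N_K$ and $N_M$ are bounded. ∎

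### Proof of Theorem 1(b)

For positive sequences, write $x_j\approx y_j$ if $|\log(x_j/y_j)|=O(j^2)$. For both types of kernel there is a constant $C$ such that
$$1\ge\eta_k\ge\eta_k-\eta_{k+1}\ge\exp(-Ck^2)\qquad(k\ge1),$$
and the same holds for $\mu_k$.

*The operator.* Put $k_j=j^2$ if the critic kernel is of Gaussian type, and $k_j=2^{j^4}$ otherwise. With $\theta$ from (3) and a large constant $\Lambda$, define
$$\sigma_j=\mu_{4k_j}^{1/2},\qquad\tau_j=\sigma_j^{\theta},\qquad\epsilon_j=\exp(-\Lambda j^2).$$
Then $\sigma_j^2\le\tau_j\le\sigma_j$, and $j^{-4}\log(1/\sigma_j)$ has a positive finite limit. We omit the index $j$ within a block.

Let $E_j$ be the span of $\varphi_{3j-2},\varphi_{3j-1},\varphi_{3j}$, as functions of $W$. An $\mathcal H$-orthonormal basis of $E_j$ is
$$v_1=\eta_{3j-2}^{1/2}\varphi_{3j-2},\qquad v_2,v_3=\frac{\eta_{3j-1}^{1/2}\varphi_{3j-1}\pm\eta_{3j}^{1/2}\varphi_{3j}}{\sqrt2}.$$
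Put
$$p=\|v_2\|_2^2=\|v_3\|_2^2=\frac{\eta_{3j-1}+\eta_{3j}}2,\qquad q=\langle v_2,v_3\rangle_2=\frac{\eta_{3j-1}-\eta_{3j}}2 .$$
Both are $\approx1$. As functions of $Z$, take the $\mathcal L^2$-orthonormal system
$$\psi_1,\psi_3=\frac{\varphi_{4j-2}\pm\varphi_{4j-1}}{\sqrt2},\qquad\psi_2=\varphi_{4j-3},\qquad\psi_4=\varphi_{4k_j}.$$
Different blocks use disjoint frequencies on each side. Define $\mathcal T1=1$ and
$$\mathcal Tv_1=\epsilon\psi_1,\qquad\mathcal Tv_2=\epsilon\psi_2,\qquad\mathcal Tv_3=\epsilon(\tau\psi_3+\sigma\psi_4).\tag{6}$$

Let $(W,Z)$ have density $1+\sum_{k\ge1}\varphi_k(w)(\mathcal T\varphi_k)(z)$. Block $j$ contributes at most $\epsilon_j\exp(C'j^2)$ in supremum norm, where $C'$ depends only on the kernels. For large $\Lambda$, the series converges uniformly and the density lies in $[1/2,3/2]$. Its marginals are uniform, and its conditional expectation operator is (6).

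The operator is injective on each block, and the blocks have orthogonal images. So $\mathcal T$ is injective. Since $\|\sigma\psi_4\|_{\mathcal G}=1$, its norm from $(E_j,\|\cdot\|_{\mathcal H})$ to $\mathcal G$ is also at most $\epsilon_j\exp(C'j^2)$, after enlarging $C'$. For large $\Lambda$, Assumption 2 therefore holds with $D=1$.

*The solution.* Put $s_{S,j}=\sigma_j^{\theta_S}$. By Lemma 1, for large $j$, the restriction of $N_S$ to $E_j$ has two eigenvalues $\approx1$ and one eigenvalue $\omega_S\approx s_S^2$. The eigenvectors for $\omega_S$ are
$$u_K=v_3,\qquad u_M=v_3-xv_1,\qquad u_L=v_3+yv_2,$$
where $x\approx\tau$ and $y\approx\sigma^2$ lie in $(0,1)$. With the convention $\sigma^\infty=\tau^\infty=0$, define $h_j=a_1v_1+a_2v_2+a_3v_3$ by
$$a_3=\sigma^{\beta_K},\qquad a_1=\frac{a_3-\tau^{\beta_M}}x,\qquad a_2=\frac{\sigma^{\beta_L}-a_3(p+yq)}{q+yp}.$$
Direct calculation gives
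$$\langle h_j,u_S\rangle_S=s_S^{\beta_S}\quad\text{and}\quad\langle h_j,u_S\rangle_{\mathcal H}\ge0\qquad\text{for }S=L,K,M.\tag{7}$$
For $S=L$, the inequality holds because $a_3+ya_2\ge a_3q(1-y^2)/(q+yp)$.

We check that the coefficients are not too large. If $\beta_M<1$, then (2) gives $\beta_K<2$ and $\theta\beta_M=\beta_K$, so $a_1=0$. If $\beta_M\ge1$, then $\theta\le\beta_K$, so $a_3$ and $\tau^{\beta_M}$ both lie in $[0,\tau]$ and $|a_1|\le\tau/x$. In either case, $\|h_j\|_{\mathcal H}\le\exp\{O(j^2)\}$.

For a large $j_0$, set
$$h_0=\sum_{j\ge j_0}\exp(-j^3)h_j,\qquad Y=h_0(W)+U.$$
Here $U$ is any bounded variable with $\mathbb E(U\mid Z)=0$ and $\mathbb E(U^2\mid Z)=1$. It may depend on $W$.

*Properties 3 and 4.* The map $N_S(N_S+\lambda)^{-1}$ contracts the $S$-norm on each block. So the $j$th component of $h_{S,\lambda}$ has $\mathcal H$-norm at most $\exp\{-j^3+O(j^2)\}$, uniformly in $\lambda$. This gives property 3 for large $j_0$.

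Condition $(S,\beta)$ says that the squared coordinates of $h_0$ in an orthonormal eigenbasis of $N_S$, each divided by its eigenvalue to the power $\beta$, are summable. In block $j$, the two large eigenvalues contribute at most $\exp\{-2j^3+O(j^2)\}$. By (7), the small eigenvalue contributes
$$\exp\{-2j^3+O(j^2)\}\,s_{S,j}^{2(\beta_S-\beta)}.$$
Since $\log(1/s_{S,j})$ is of order $j^4$, the sum is finite exactly when $\beta\le\beta_S$. ∎

### Proof of Theorem 2

Write $A=A_M$, and define
$$\hat Ah=\mathbb E_n\{rh(W)K_{\mathcal G}(Z,\cdot)\},\qquad\zeta=\mathbb E_n\{(Y-rh_0)K_{\mathcal G}(Z,\cdot)\},\qquad\Delta=\hat A-A.$$
The vector $\zeta$ and the Hilbert–Schmidt operator $\Delta$ are averages of bounded, centered, independent terms in Hilbert spaces. Their norms therefore have second moments $O(1/n)$. Unmarked norms below are RKHS or operator norms.

Put $d=h_{M,\lambda}-h_0$ and $u=\hat h_{M,\lambda}-h_{M,\lambda}$. Subtracting the population normal equation from the empirical one gives
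$$(\hat A^*\hat A+\lambda)u=\hat A^*(\zeta-\Delta d)-\Delta^*Ad .$$
Take the inner product with $u$, and use $\|d\|\le\|h_0\|$ and $\|Ad\|\le\sqrt\lambda\|h_0\|$. This yields
$$\big(\|\hat Au\|^2+\lambda\|u\|^2\big)^{1/2}\le\|\zeta\|+2\|\Delta\|\|h_0\|=O_p(n^{-1/2}).$$
Hence $\|u\|=O_p\{(n\lambda)^{-1/2}\}$. Since $n\lambda\ge1$, we also have $\|Au\|\le\|\hat Au\|+\|\Delta\|\|u\|=O_p(n^{-1/2})$.

For $0\le a\le1$, $\sup_{x\ge0}\lambda x^a/(x+\lambda)\le\lambda^a$. Thus $\|d\|\le R\lambda^{\gamma/2}$, and the first claim follows.

Under Assumption 2, identity (4) gives $\|\mathcal Tu\|_2^2\le D\|u\|\|Au\|$. So $\|\mathcal Tu\|_2=O_p(n^{-1/2}\lambda^{-1/4})$. Taking square roots in (5) gives $N_K\le DN_M^{1/2}$. For $\gamma\le3/2$, it follows that
$$\|\mathcal Td\|_2\le D^{1/2}\|N_M^{1/4}d\|\le D^{1/2}R\lambda^{\gamma/2+1/4}.$$
Substituting $\lambda=n^{-1/(1+\gamma)}$ proves the second claim. All constants depend only on $\gamma$ and the quantities listed in the theorem. ∎

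### Proof of Theorem 3

Put $\delta=n^{-1/2}$. We write $a\lesssim b$ if $a\le n^{o(1)}b$, with a deterministic factor that depends neither on $\lambda$ nor on the functions being compared. For fixed $S$, put
$$[e,u]=\langle e,N_Su\rangle_S,\qquad[u]=[u,u]^{1/2}.$$
Since $\eta_k,\mu_k\le1$, we have $[u]\le\|\mathcal Tu\|_2\le\|u\|_2\le\|u\|_S\le\|u\|_{\mathcal H}$.

Write $\hat h=\hat h_{S,\lambda}$ and $e=\hat h-h_0$. Lemma 3 shows that, on one event of probability tending to one, every such minimizer satisfies
$$[e,u]+\lambda\langle\hat h,u\rangle_S+\kappa\langle\hat h,u\rangle_{\mathcal H}=\xi(u)+\rho(u)\qquad\text{for all }\|u\|_{\mathcal H}\le2B.\tag{8}$$
Here $\kappa\ge0$ vanishes unless $\|\hat h\|_{\mathcal H}=B$, the noise term is $\xi(u)=(\mathbb E_n-\mathbb E)\{(U-e)A_Su\}$, and
$$|\xi(u)|\lesssim\delta[u]+\delta^2,\qquad|\rho(u)|\lesssim\delta^2+\delta\|u\|_2[e]+\lambda\delta(\|u\|_2+\delta^2).\tag{9}$$
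Because $B\ge2$, we also have
$$\kappa\langle\hat h,\hat h-h\rangle_{\mathcal H}\ge\kappa B(B-1)\ge\kappa\qquad\text{whenever }\|h\|_{\mathcal H}\le1.\tag{10}$$

**Part (a).** Let $0<\lambda\le1$ and take $u=\hat h-h_{S,\lambda}$. By (10) and the population normal equation, the left side of (8) is at least $[u]^2+\lambda\|u\|_S^2$. Also $[e]\le[u]+\sqrt\lambda$. Thus (9) gives
$$[u]^2+\lambda\|u\|_S^2\lesssim\delta^2+\delta\big([u]+\sqrt\lambda\|u\|_S\big),$$
and hence $[u]+\sqrt\lambda\|u\|_S\lesssim\delta$. Adding the regularization bias, we obtain
$$\|e\|_2\lesssim\delta\lambda^{-1/2}+\lambda^{\bar\beta/2},\qquad[e]\lesssim\delta+\sqrt\lambda.\tag{11}$$
Part (a) follows, since $[e]=\|\mathcal Te\|_2$ for $S\in\{L,K\}$.

**Part (b).** We find a weak direction in which the noise and the penalty push the estimator the same way, so that no $\lambda$ can balance them. Write $\beta=\beta_S$ and
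$$s=n^{-1/(2+2\beta)},\qquad t=s^\beta,\qquad\text{so that }st=\delta .$$
Fix $\alpha>0$ and an integer $J$.

*Step 1: choice of a block.* Since $j^{-4}\log(1/s_{S,j})$ has a positive finite limit, there are $J$ consecutive deterministic indices $j$, depending on $n$, with $s_{S,j}=n^{o(1)}s$. They satisfy $j^3=o(\log n)$. Let $u_j$ be the eigenvector $u_S$ of block $j$, let $\omega_j$ be its eigenvalue, and put $f_j=A_Su_j$. By (7) and Lemma 1,
$$\langle h_0,u_j\rangle_S=n^{o(1)}t,\qquad\omega_j=n^{o(1)}s^2,\qquad\|f_j\|_2=n^{o(1)}s,\qquad\|u_j\|_{\mathcal H}\le2.\tag{12}$$

The functions $\bar f_j=f_j/\|f_j\|_2$ are orthonormal. Each involves at most four cosines, so $\|\bar f_j\|_\infty\le2\sqrt2$. By the Lindeberg central limit theorem, the vector of the $J$ variables $\sqrt n\,\mathbb E_n(U\bar f_j)$ converges in law to $N(0,I_J)$. With probability tending to $1-\Phi(2)^J$, one of them is at most $-2$. Here $\Phi$ is the standard normal distribution function.

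Let $\mathcal F_n=\{e:\|e\|_{\mathcal H}\le2B,\ \|\mathcal Te\|_2\le n^{-\alpha}\}$. Balls of $\mathcal H$ are compact in $\mathcal L^2$, and $\mathcal T$ is injective. Hence $\sup_{e\in\mathcal F_n}\|e\|_2\to0$. Lemma 2(b) then gives $\sup_{e\in\mathcal F_n}|(\mathbb E_n-\mathbb E)(e\bar f_j)|=o_p(\delta)$ for each of the $J$ indices. Thus, with probability at least $1-\Phi(2)^J-o(1)$, relations (8) and (9) hold and some $j$ satisfies
$$(\mathbb E_n-\mathbb E)\{(U-e)f_j\}\le-\delta\|f_j\|_2\qquad\text{for all }e\in\mathcal F_n.\tag{13}$$

Work on this event, and let $\Pi_j$ be the orthogonal projection onto $E_j$. Suppose that, for some $\lambda\ge0$, some minimizer satisfies both
$$\|\mathcal Te\|_2\le n^{-\alpha}\qquad\text{and}\qquad\|\Pi_je\|_{\mathcal H}\le n^{-\alpha}t.\tag{14}$$
We show that this is impossible for large $n$.

*Step 2: testing (8) with the error.* Put $b=\min\{\beta,1\}$ and write $h_0=N_S^{b/2}w$. Hölder's inequality in the spectral decomposition gives
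$$|\langle h_0,e\rangle_S|\le\|w\|_S\,[e]^b\,\|e\|_S^{1-b}\lesssim n^{-\alpha b}.$$
Take $u=e$ in (8), and use (9) and (10). This gives $[e]^2+\kappa\lesssim\delta[e]+\delta^2+\lambda(n^{-\alpha b}+\delta)$. With $c=\min\{\alpha b,1/2\}$, we conclude that
$$[e]^2+\kappa\lesssim\delta^2+\lambda n^{-c}.\tag{15}$$

*Step 3: testing (8) with the weak direction.* Take $u=u_j$ in (8). We have $[e,u_j]=\omega_j\langle e,u_j\rangle_S$, and $\kappa\langle h_0,u_j\rangle_{\mathcal H}\ge0$ by (7). So (13) yields
$$\lambda\langle h_0,u_j\rangle_S+\delta\|f_j\|_2\le(\omega_j+\lambda)|\langle e,u_j\rangle_S|+\kappa|\langle e,u_j\rangle_{\mathcal H}|+|\rho(u_j)|.$$
By (14), both inner products on the right are at most $2n^{-\alpha}t$ in absolute value. Using (9), (12), (15) and $\delta\le s$, we get
$$\lambda t+\delta s\lesssim n^{-\alpha}(s^2t+\lambda t)+\delta^2+n^{-c/2}\delta\sqrt\lambda+\lambda\delta .$$
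Since $st=\delta$,
$$s^2t=\delta s,\qquad\delta^2=t\cdot\delta s,\qquad\lambda\delta=s\cdot\lambda t,\qquad\delta\sqrt\lambda=\sqrt{\delta s\cdot\lambda t}.$$
Dividing by $\lambda t+\delta s$ gives $1\lesssim n^{-\alpha}+t+n^{-c/2}+s$. This is false for all large $n$, with a threshold that does not depend on $\lambda$.

*Step 4: conclusion.* Every minimizer therefore violates one of the inequalities in (14). If it violates the first, both of its errors exceed $n^{-\alpha}$. If it violates the second, we use
$$\|e\|_2\ge\eta_{3j}^{1/2}\|\Pi_je\|_{\mathcal H},\qquad\|\mathcal Te\|_2\ge\epsilon_j\sigma_j\|\Pi_je\|_{\mathcal H},\qquad\sigma_j=n^{o(1)}s^{1/\theta_S}.$$
In both cases, $\|e\|_2\ge n^{-\alpha-o(1)}t$ and $\|\mathcal Te\|_2\ge n^{-\alpha-o(1)}ts^{1/\theta_S}$. Since $J$ is arbitrary, these bounds hold simultaneously for all $\lambda$ on events of probability tending to one. Since $\alpha$ is arbitrary, part (b) follows. ∎

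### Proofs of Corollaries 1 and 2 and Remark 1

Corollary 1 combines the two parts of Theorem 3.

For the upper bounds in Corollary 2, use Theorem 1(a) and then Theorem 2 with $\gamma=\bar\beta/2$. The unconstrained estimator is consistent in $\mathcal H$, so the constraint is inactive with probability tending to one. For the remaining claims, apply Theorem 3 to the admissible triple $(\infty,\beta,\bar\beta/2)$, which has $\theta=2$.

For Remark 1, change the construction by setting
$$\sigma_j=\mu_{4k_j}^{1/(2\theta-2)},\qquad\tau_j=\sigma_j^\theta,\qquad h_j=\tau_j^\gamma v_3 .$$
Closedness fails, because $\epsilon_j\|\sigma_j\psi_4\|_{\mathcal G}\to\infty$. Since $\sigma_j^2\mu_{4k_j}=\tau_j^2$, Lemma 1 and (7) remain valid for $S=M$. Hence condition $(M,\gamma)$ holds. For $S=M$, the proofs of Lemma 3 and Theorem 3(b) do not use Assumption 2, so they apply unchanged. ∎

### Proof of Theorem 4

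Use the operator (6) with $\theta=1$, except that in block $j=1$ we set $\sigma=0$ and let $\tau>0$ be a small free parameter. Properties 1 and 2 of Theorem 1(b) hold as before.

As $\tau\to0$, the matrices in the proof of Lemma 1 show that the small eigenvalues in this block are $O(\tau^2)$ and the others stay bounded away from zero. Formulas (16) and (17) give $x/\tau\to q'/p'>0$ and $y\to0$. The following are eigenvectors for the larger eigenvalues:

- $v_1$ and $v_2$, for $N_K$;
- $v_1+xv_3$ and $v_2$, for $N_M$;
- $v_2-y'v_3$, for $N_L$, where $y'=(q+yp)/(p+yq)\to q/p>0$.

The two mixed vectors are found by orthogonality to $u_M$ and $u_L$.

Let $h_0$ be $c_0$ times one of these vectors. Let $Y\in\{-1,1\}$ satisfy $\mathbb E(Y\mid W,Z)=\mathcal Th_0(Z)$. For a small $c_0$ that does not depend on $\tau$, we have $\|\mathcal Th_0\|_\infty\le1/2$, and the law belongs to the corresponding class $\mathcal P_S(\beta)$. Indeed, both its source element and its regularization path are bounded multiples of $h_0$.

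Consider two such laws, with solutions $h$ and $h'$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence shows that the divergence between their $n$-fold products is at most $\frac43n\|\mathcal T(h-h')\|_2^2$. If this is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Every estimator then has error at least $\|h-h'\|_2/2$, with probability at least $1/4$, under one of the two laws.

For (a), take $h=c_0v_1$, $h'=c_0(v_1+xv_3)$ and $\tau=n^{-1/4}$. Then
$$\|h-h'\|_2=c_0x\sqrt p\asymp n^{-1/4},\qquad\|\mathcal T(h-h')\|_2=c_0\epsilon_1x\tau=O(c_0n^{-1/2}).$$
A small $c_0$ gives the lower bound. If $\beta\ge2$, Theorem 1(a) shows that every law in the union satisfies $(M,1)$ with a common radius. Theorem 2 gives the upper bound.

For (b), take $h=c_0v_2$, $h'=c_0(v_2-y'v_3)$ and $\tau=1/n$. Then $\|h-h'\|_2$ is bounded away from zero, while $\|\mathcal T(h-h')\|_2=O(1/n)$.

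For (c), the proof of (11) uses only the hypotheses of Lemma 3, the bound on the regularization path and the source radius. All of these are uniform over $\mathcal P_S(\beta)$. Apply (11) with $\bar\beta=2$ and $\lambda=n^{-1/3}$. ∎

## Appendix B. Auxiliary Lemmas

**Lemma 1.** *For the operator (6) and all large $j$, the space $E_j$ is invariant under each $N_S$. The restriction has two eigenvalues $\approx1$ and one eigenvalue $\omega_S\approx s_S^2$. The eigenvectors for $\omega_S$ are $u_K=v_3$, $u_M=v_3-xv_1$ and $u_L=v_3+yv_2$, where $x\approx\tau$ and $y\approx\sigma^2$. Moreover, $\|A_Su_S\|_2\approx s_S$.*

*Proof.* Invariance holds because different blocks use disjoint frequencies. In the basis $v_1,v_2,v_3$, we have $N_K=\epsilon^2\operatorname{diag}(1,1,\tau^2+\sigma^2)$. This settles the spectrum for $S=K$.

For $S=M$, put $p',q'=(\mu_{4j-2}\pm\mu_{4j-1})/2$. Both are $\approx1$. The entries of $N_M$ are $\langle\mathcal Tv_i,T_{\mathcal G}\mathcal Tv_l\rangle_2$. So $v_2$ is an eigenvector with eigenvalue $\epsilon^2\mu_{4j-3}$, and on the span of $v_1,v_3$,
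$$\epsilon^{-2}N_M=\begin{pmatrix}p'&q'\tau\\q'\tau&p'\tau^2+\sigma^2\mu_{4k_j}\end{pmatrix}.$$
We have $\sigma^2\mu_{4k_j}\le\tau^2$. The matrix therefore has trace $\approx1$ and determinant $(p'^2-q'^2)\tau^2+p'\sigma^2\mu_{4k_j}\approx\tau^2$. Its larger eigenvalue is $\approx1$, and its smaller eigenvalue is $\omega\approx\tau^2$. The first row of the eigenvector equation gives
$$x=\frac{q'\tau}{p'-\omega}\approx\tau.\tag{16}$$

For $S=L$, the vector $v_1$ has eigenvalue $\epsilon^2/\eta_{3j-2}$. On the span of $v_2,v_3$, the eigenvalues $\ell$ of $\epsilon^{-2}N_L$ solve
$$\begin{pmatrix}1&0\\0&\tau^2+\sigma^2\end{pmatrix}\mathbf c=\ell\begin{pmatrix}p&q\\q&p\end{pmatrix}\mathbf c .$$
The matrix on the right has eigenvalues $\eta_{3j-1}$ and $\eta_{3j}$, both $\approx1$. By the min–max principle, one solution is $\approx1$ and the other is $\omega'\approx\sigma^2$. The first row gives
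$$y=\frac{\omega'q}{1-\omega'p}\approx\sigma^2.\tag{17}$$

Finally, $\|A_Su_S\|_2^2=\omega_S\|u_S\|_S^2$ for $S=L,K$. For $S=M$, the part of $A_Mu_M$ at frequencies $4j-2$ and $4j-1$ is $\epsilon T_{\mathcal G}(\tau\psi_3-x\psi_1)$. Hence
$$\epsilon\mu_{4j-1}\tau\le\|A_Mu_M\|_2\le\|A_Mu_M\|_{\mathcal G}\approx\tau.\qquad∎$$

In the next two lemmas, Assumption 3 holds, $r=1$, and $W$ and $Z$ are uniform. The residual $U=Y-h_0(W)$ is bounded and satisfies $\mathbb E(U\mid Z)=0$. For a function $f$ in $\mathcal H$ or $\mathcal G$, put
$$\|f\|_*^2=\|f\|_2^2+n^{-2}\|f\|_{\mathrm{RKHS}}^2 .$$
Population expectations treat the functions involved as fixed.

**Lemma 2.** *(a) With probability $1-O(1/\log n)$, for all $f,f'\in\mathcal H\cup\mathcal G$ and all $g\in\mathcal G$,*
$$|(\mathbb E_n-\mathbb E)(ff')|\le\delta\log n\,\|f\|_*\|f'\|_*,\qquad|\mathbb E_n(Ug)|\le\delta\log n\,\|g\|_* .$$
*The constant in the probability depends only on the kernels and the bound on $U$.*

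*(b) Let $\bar f_n$ be deterministic, uniformly bounded functions of $Z$, and let $0<\varrho_n\to0$. Then*
$$\sup\big\{|(\mathbb E_n-\mathbb E)(e\bar f_n)|:\|e\|_{\mathcal H}\le2B,\ \|e\|_2\le\varrho_n\big\}=o_p(\delta).$$

*Proof.* (a) For $f=\sum_kf_k\varphi_k\in\mathcal H$, we have $\|f\|_*^2=\sum_kf_k^2/a_k$, where $a_k=\eta_k/(\eta_k+n^{-2})$. Gaussian decay gives $\sum_ka_k=O(\sqrt{\log n})$. The same holds in $\mathcal G$. Let $a_l'$ be the weights for the space containing $f'$. By the Cauchy–Schwarz inequality,
$$\frac{|(\mathbb E_n-\mathbb E)(ff')|^2}{\|f\|_*^2\|f'\|_*^2}\le\sum_{k,l}a_ka_l'\{(\mathbb E_n-\mathbb E)(\varphi_k\varphi_l)\}^2,$$
where each cosine is evaluated at $W$ or $Z$ as appropriate. The right side has expectation $O(n^{-1}\log n)$, so Markov's inequality gives the first bound. The second follows in the same way, with $U\varphi_k(Z)$ in place of the products.

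(b) Use the weights $a_k=\min\{\varrho_n^2,\eta_k\}$. Every $e$ in the set satisfies $\sum_ke_k^2/a_k\le1+4B^2$. By the same argument, the squared supremum has expectation $O(n^{-1}\sum_ka_k)$. Dominated convergence gives $\sum_ka_k\to0$. ∎

**Lemma 3.** *Suppose also that $\|h_0\|_{\mathcal H}\le1$ and, if $S\in\{L,K\}$, that Assumption 2 holds with $D=1$. For large $n$, on the event of Lemma 2(a), relations (8) and (9) hold for every $\lambda\ge0$ and every minimizer $\hat h_{S,\lambda}$.*

*Proof.* Let $g$ be a maximizing critic at $\hat h$. Its values at the sample points are unique, by strict concavity. So $Q_S$ is differentiable at $\hat h$, with derivative $-2\mathbb E_n(ug)$ in the direction $u$. The optimality conditions on the ball provide $\kappa\ge0$, equal to zero unless $\|\hat h\|_{\mathcal H}=B$, such that
$$\mathbb E_n(ug)=\lambda\langle\hat h,u\rangle_S+\kappa\langle\hat h,u\rangle_{\mathcal H}+\mathbf 1\{S=L\}\,\lambda(\mathbb E_n-\mathbb E)(\hat hu).\tag{18}$$
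Let $\|u\|_{\mathcal H}\le2B$, so that $\|u\|_*\lesssim\|u\|_2+\delta^2$. The last term of (18) is then $\lesssim\lambda\delta(\|u\|_2+\delta^2)$ in absolute value.

For every $S$, the function $A_Su$ lies in $\mathcal G$ and satisfies
$$\|A_Su\|_2\le[u],\qquad\|A_Su\|_{\mathcal G}\le2B,\qquad\mathbb E\{(U-e)A_Su\}=-[e,u].$$
Since $\|e\|_*$ is bounded, Lemma 2(a) gives the bound on $\xi(u)$ in (9). By (18), it remains to prove that
$$\big|\mathbb E_n(ug)-\mathbb E_n\{(U-e)A_Su\}\big|\lesssim\delta^2+\delta\|u\|_2[e].\tag{19}$$

*The case $S=M$.* The critic satisfies $\langle g,f\rangle_{\mathcal G}=\mathbb E_n\{(U-e)f\}$ for all $f\in\mathcal G$. Taking $f=g$ gives
$$\|g\|_{\mathcal G}^2=-\langle A_Me,g\rangle_{\mathcal G}+(\mathbb E_n-\mathbb E)\{(U-e)g\}.$$
Hence $\|g\|_*\le2\|g\|_{\mathcal G}\lesssim[e]+\delta$. Taking $f=A_Mu$ gives $\mathbb E(ug)=\mathbb E_n\{(U-e)A_Mu\}$. The difference in (19) is therefore $(\mathbb E_n-\mathbb E)(ug)$. Its absolute value is $\lesssim\delta\|u\|_*([e]+\delta)$, which proves (19).

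*The cases $S=L,K$.* The critic satisfies
$$\mathbb E_n\{(U-e)f\}=\mathbb E_n(gf)+\lambda'\langle g,f\rangle_{\mathcal G}\qquad\text{for all }f\in\mathcal G.\tag{20}$$
For the ridge critic, $\lambda'=\lambda_{\mathcal G}$. For the ball critic, $\lambda'\ge0$ is a multiplier that vanishes unless $\|g\|_{\mathcal G}=B'$.

Put $d=g+\mathcal Te$, which lies in $\mathcal G$ by closedness. We have $\mathbb E\{(U-e+\mathcal Te)d\}=0$. Taking $f=d$ in (20) therefore gives
$$\mathbb E_nd^2+\lambda'\langle g,d\rangle_{\mathcal G}=(\mathbb E_n-\mathbb E)\{(U-e+\mathcal Te)d\}\lesssim\delta\|d\|_* .\tag{21}$$
For large $n$, Lemma 2(a) also gives $\mathbb E_nd^2\ge\frac12\|d\|_*^2-n^{-2}\|d\|_{\mathcal G}^2$.

For the ridge critic, $\langle g,d\rangle_{\mathcal G}\ge\|d\|_{\mathcal G}^2-2B\|d\|_{\mathcal G}$, and $\lambda_{\mathcal G}\ge2n^{-2}$ for large $n$. So (21) gives
$$\|d\|_*^2+\lambda_{\mathcal G}\|d\|_{\mathcal G}^2\lesssim\delta\|d\|_*+\lambda_{\mathcal G}\|d\|_{\mathcal G}.$$
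Since $\lambda_{\mathcal G}=n^{o(1)}\delta^2$, it follows that $\|d\|_*\lesssim\delta$ and $\|d\|_{\mathcal G}\lesssim1$.

For the ball critic, $\|d\|_{\mathcal G}\le B'+2B$ and $\lambda'\langle g,d\rangle_{\mathcal G}\ge\lambda'B'(B'-2B)\ge\lambda'$. So (21) gives $\|d\|_*\lesssim\delta$ and $\lambda'\lesssim\delta^2$.

For either critic, we conclude that $\|g\|_*\lesssim\delta+[e]$ and $\lambda'\|g\|_{\mathcal G}\lesssim\delta^2$. Finally, take $f=\mathcal Tu$ in (20) and use $\mathbb E\{(u-\mathcal Tu)g\}=0$. This gives
$$\mathbb E_n(ug)-\mathbb E_n\{(U-e)\mathcal Tu\}=(\mathbb E_n-\mathbb E)\{(u-\mathcal Tu)g\}-\lambda'\langle g,\mathcal Tu\rangle_{\mathcal G}.$$
Since $\|\mathcal Tu\|_*\le\|u\|_*$, the right side is $\lesssim\delta\|u\|_*(\delta+[e])+\delta^2$ in absolute value. This proves (19). ∎
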